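\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\uopt}{u_{\mathrm{opt}}}
\newcommand{\mig}{\frac{dJ_1}{d\lambda^+}}
\newcommand{\Fb}{\overline{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the SAC formula]{A Short Proof of the Sequential Action Control Formula for Semilinear Evolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brodskyi, Hante and Seidel expressed the control action of sequential action control (SAC) for semilinear equations in Hilbert spaces through an adjoint state. We give a short proof of their theorem which includes the formula for the mode insertion gradient that they quote. The argument expands only the cost, in the manner of Rozonoer, and needs no variational equation and no classical solutions. We make explicit the regularity left tacit in the original statement: the nonlinearity is continuous and has an integrable Lipschitz constant near the reference trajectory. We also give short proofs of the closed-loop results for linear systems with quadratic costs. For the heat equation with control and observation on the whole interval, we obtain an explicit gain threshold, decay rate and set of stabilized initial states.
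\end{abstract}

\maketitle

\section{Introduction}

A controller that is to stabilize a partial differential equation (PDE) online has little time for optimization, so closed formulas for the control are valuable. This note is about such a formula for systems
\begin{equation*}
 \dot y(t)=Ay(t)+f(t,y(t))u(t),\qquad y(0)=y_0,
\end{equation*}
whose state and control take values in Hilbert spaces $H$ and $U$.

Model predictive control solves an optimal control problem on every prediction horizon. Sequential action control (SAC), introduced for ordinary differential equations by Ansari and Murphey \cite{AM}, instead selects a single control value. This value is chosen so that the sensitivity of the cost to a needle variation, called the mode insertion gradient, comes close to a prescribed negative number. Brodskyi, Hante and Seidel \cite{BHS} carried the method over to PDEs. Their main result, \cite[Theorem~2.1]{BHS}, gives the selected value explicitly.

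The proof in \cite{BHS} quotes an adjoint representation of the mode insertion gradient from \cite[Theorem~10]{RH} and then, as in \cite{AM}, computes a first variation. The analytic work lies in the quoted result. Its proof constructs classical solutions, differentiates them with respect to a switching time, and establishes a product rule for the linearized and adjoint states by a density argument \cite[Lemmas~2, 3, 7 and Theorem~8]{RH}. It requires $y_0\in D(A)$ and a right-hand side of class $C^1$ in time and state, whereas \cite{BHS} admits any $y_0\in H$ and any continuous reference control. The textbook treatment of needle variations \cite[Chapter~4]{LY} works with mild solutions, but it too passes through a variational equation for the state. Recently, Chertovskih, Pogodaev, Staritsyn and Aguiar \cite{CPSA} obtained an exact formula for the cost increment, for finitely many controls and nonlinearities with bounded Lipschitz derivatives. They first prove that the mild flow is Fr\'echet differentiable.

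We give a proof of the whole theorem in which the state is never differentiated, either in time or with respect to a parameter. The only estimate needed for the state is that a needle of length $\lambda$ moves it by $O(\lambda)$. One application of Fubini's theorem then cancels this displacement from the first-order expansion of the cost, and the minimizer is found by completing a square. The ingredients are classical. Expanding the increment of the cost with the help of the Hamiltonian is Rozonoer's method for ordinary differential equations \cite{Roz}, the duality between forward and backward mild solutions is standard \cite{LY}, and our second form of the control is an instance of the Sherman--Morrison formula \cite{SM}. Our contribution is to combine them directly on the two integral equations, so that the differentiability theory described above is no longer needed.

Section~\ref{sec:framework} contains the setting, the theorem and its proof, followed by a comparison of hypotheses. Section~\ref{sec:lq}, which is not needed for that proof, derives the other two theorems of \cite{BHS}, on the linearized feedback and on the heat equation with control on the whole interval. Section~\ref{sec:conclusion} collects some final comments.

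\section{SAC in Hilbert spaces}\label{sec:framework}

Throughout, $H$ and $U$ are real separable Hilbert spaces. We identify $H$ with its dual, so that derivatives of functionals on $H$ are gradients, and we write $^\star$ for the Hilbert space adjoint. The stage cost of a control $u$ is
\begin{equation*}
 J_1(u)=\int_0^T l_1(y(t))\,dt+m(y(T)),
\end{equation*}
where the state $y\in C([0,T];H)$ is the mild solution
\begin{equation}\label{eq:state}
 y(t)=S(t)y_0+\int_0^t S(t-s)f(s,y(s))u(s)\,ds.
\end{equation}
Here $y_0\in H$ is arbitrary and $S$ is a strongly continuous semigroup on $H$ with generator $A$.

\subsection{The SAC action}

Fix a reference control $u_1\in C([0,T];U)$, and from now on let $y$ be its state. For $\tau\in[0,T]$, $v\in U$ and $\lambda>0$, the needle variation $u_{\lambda,\tau,v}$ equals $v$ on
$I_\lambda=[\tau-\frac\lambda2,\tau+\frac\lambda2]\cap[0,T]$
and $u_1$ elsewhere. The mode insertion gradient is
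\begin{equation}\label{eq:mig}
 \mig(\tau,v)=\lim_{\lambda\downarrow0}\frac{J_1(u_{\lambda,\tau,v})-J_1(u_1)}{|I_\lambda|}.
\end{equation}
For $\tau\in(0,T)$ the denominator is eventually $\lambda$, and this is the definition in \cite{BHS}. At the two endpoints we divide by the length of the part of the needle that is actually applied. (Dividing by $\lambda$ there would replace $P(\tau)$ below by $P(\tau)/2$.) Given $\alpha_d<0$, the SAC action $\uopt(\tau)$ is defined by minimizing
\begin{equation}\label{eq:l2}
 l_2(v;\tau)=\frac12\Big[\mig(\tau,v)-\alpha_d\Big]^2+\frac12\la v,Rv\ra,\qquad v\in U.
\end{equation}

\begin{Assumption}\label{ass}
The functionals $l_1,m\colon H\to\RR$ are of class $C^1$. The operator $R\in\mathfrak L(U,U)$ is self-adjoint and $R\ge\gamma_R>0$. The map $f\colon[0,T]\times H\to\mathfrak L(U,H)$ is continuous, and Fr\'echet differentiable in its second argument. There are $r>0$ and $k\in L^1(0,T)$ such that
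\begin{equation}\label{eq:tube}
 \|f_y(t,\xi)\|\le k(t)\qquad\text{whenever }\|\xi-y(t)\|\le r.
\end{equation}
\end{Assumption}

The graph of $y$ is compact, so every continuous function is bounded on some tube $\|\xi-y(t)\|\le r$. Hence \eqref{eq:tube} is automatic if $f_y$ is continuous. For the same reason we may decrease $r$ so that $(l_1)_y$ is bounded on the tube.

The adjoint state $p\in C([0,T];H)$ is the mild solution of the adjoint problem, that is,
\begin{equation}\label{eq:adjoint}
\begin{aligned}
 p(s)&=S(T-s)^\star m_y(y(T))+\int_s^T S(t-s)^\star q(t)\,dt,\\
 q(t)&=(l_1)_y(y(t))+\big((f(t,y(t))u_1(t))_y\big)^\star p(t).
\end{aligned}
\end{equation}
Thus $q(t)$ is the gradient at $\xi=y(t)$ of the Hamiltonian
\begin{equation*}
 \mathcal H(t,\xi)=l_1(\xi)+\la p(t),f(t,\xi)u_1(t)\ra.
\end{equation*}

\begin{theorem}[{\cite[Theorem~2.1]{BHS}}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $y$ and $p$ be the state and the adjoint state of $u_1\in C([0,T];U)$. Put $b(t)=f(t,y(t))^\star p(t)$ and define $P\in C([0,T];U^*)$ by $P(t)w=\la b(t),w\ra$. Then, for all $\tau\in[0,T]$ and $v\in U$, the limit \eqref{eq:mig} exists and
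\begin{equation}\label{eq:migrep}
 \mig(\tau,v)=P(\tau)(v-u_1(\tau)).
\end{equation}
The operator $P^\star(\tau)P(\tau)+R$ has a bounded inverse $\Pi(\tau)$, and the unique minimizer of \eqref{eq:l2} is
\begin{equation}\label{eq:uopt}
 \uopt(\tau)=\Pi(\tau)\big[P^\star(\tau)P(\tau)u_1(\tau)+P^\star(\tau)\alpha_d\big]
 =\frac{\alpha_d+P(\tau)u_1(\tau)}{1+\sigma(\tau)}\,R^{-1}b(\tau),
\end{equation}
where $\sigma(\tau)=\la b(\tau),R^{-1}b(\tau)\ra\ge0$.
\end{theorem}

\begin{proof}
Fix $\tau$ and $v$, write $u=u_{\lambda,\tau,v}$, and let $y+z$ be the state of $u$. We omit the time argument where it is clear.

\emph{Step 1: the state moves by $O(\lambda)$.} By \eqref{eq:state},
\begin{equation}\label{eq:z}
 z(t)=\int_0^tS(t-s)g(s)\,ds,\qquad g=f(y+z)u-f(y)u_1.
\end{equation}
Let $M$ bound $\|S(t)\|$, $\|f(t,y(t))\|$, $\|u_1(t)\|$ and $\|v\|$ on $[0,T]$. Until $\|z\|$ first reaches $r$, we have $\|g\|\le Mk\|z\|+2M^2\chi_{I_\lambda}$, and Gronwall's inequality gives
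\begin{equation}\label{eq:gronwall}
 \|z(t)\|\le 2M^3e^{M^2\|k\|_{L^1}}\lambda.
\end{equation}
For small $\lambda$ the right-hand side is less than $r$, so \eqref{eq:gronwall} holds on all of $[0,T]$.

\emph{Step 2: the displacement cancels.} We have
\begin{align*}
 J_1(u)-J_1(u_1)&+\int_0^T\la p,f(y+z)u_1-f(y)u_1\ra\,dt\\
 &=m(y(T)+z(T))-m(y(T))+\int_0^T\big[\mathcal H(t,y+z)-\mathcal H(t,y)\big]\,dt\\
 &=\la m_y(y(T)),z(T)\ra+\int_0^T\la q,z\ra\,dt+o(\lambda)\\
 &=\int_0^T\la p,g\ra\,dt+o(\lambda).
\end{align*}
The first equality is the definition of $\mathcal H$. The second is the first-order expansion of $m$ and $\mathcal H(t,\cdot)$. Indeed, by \eqref{eq:gronwall} the remainders divided by $\lambda$ tend to zero pointwise, and by the mean value inequality they are bounded by a constant multiple of $1+k(t)$, so dominated convergence applies. For the third, insert \eqref{eq:z} and exchange the integrals, which is allowed because $q$ and $g$ are integrable. The factor paired with $g(s)$ is then the right-hand side of the equation for $p(s)$ in \eqref{eq:adjoint}.

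Subtracting the integral on the left leaves
\begin{equation*}
 J_1(u)-J_1(u_1)=\int_{I_\lambda}\la p,f(y+z)(v-u_1)\ra\,dt+o(\lambda).
\end{equation*}
Replacing $y+z$ by $y$ changes this integral by $O(\lambda\int_{I_\lambda}k\,dt)=o(\lambda)$ and turns the integrand into the continuous function $P(t)(v-u_1(t))$. Division by $|I_\lambda|\ge\lambda/2$ gives \eqref{eq:migrep}.

\emph{Step 3: completing the square.} At time $\tau$, set $N=P^\star P+R$ and $c=\alpha_d+Pu_1$. The operator $N$ is bounded and self-adjoint with $N\ge\gamma_R$, so it has a bounded inverse. With $\bar u=N^{-1}P^\star c$, formula \eqref{eq:migrep} yields
\begin{equation*}
 2l_2(v;\tau)=(Pv-c)^2+\la v,Rv\ra=\la N(v-\bar u),v-\bar u\ra+c^2-\la N\bar u,\bar u\ra.
\end{equation*}
Hence $\bar u$ is the unique minimizer, which is the first formula in \eqref{eq:uopt}. The second follows from $P^\star c=cb$ and $NR^{-1}b=(1+\sigma)b$.
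\end{proof}

\begin{remark}[Existence of the perturbed state]
Solvability of \eqref{eq:state} is part of the setting in \cite{BHS}. For short needles it also follows from Step~1. Replace $f(t,\xi)$ by $f(t,\pi_t\xi)$, where $\pi_t$ is the projection onto the closed ball of radius $r$ about $y(t)$. This map is globally Lipschitz in $\xi$ with the integrable constant $k(t)$, so Picard iteration gives a unique mild solution on $[0,T]$. Estimate \eqref{eq:gronwall} applies to both the modified and the original equation. For small $\lambda$ they therefore have the same solutions.
\end{remark}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
We do not use the boundedness of $l_1$ and $m$ assumed in \cite{BHS}. The alternative made there between linear growth of $f$ and small $T$ serves only for the existence of states.

On the other hand, \cite[Assumption~1]{BHS} does not spell out how $f$ depends on $t$. Continuity in $t$ is nevertheless attributed to that assumption in the proof of \cite[Corollary~2.3]{BHS}, and the results quoted for the theorem require a Lipschitz constant uniform in time \cite[Chapter~6, Theorem~1.2]{Pazy} and joint $C^1$ regularity \cite[(A3)]{RH}. Continuity of $f$ and \eqref{eq:tube} are our explicit form of these conditions. We used continuity of $f$ only for measurability, for the boundedness of $f(t,y(t))$ and for the continuity of $P$.

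A condition such as \eqref{eq:tube} cannot simply be omitted. Take $H=U=\RR$, $A=0$, $T=2$, $y_0=0$, $l_1=0$, $m=\arctan$, $u_1(t)=\max\{t-1,0\}$ and
\begin{equation*}
 f(t,\xi)=\begin{cases}1-t,&t\le1,\\ (t-1)\,\varphi\big(\xi/(t-1)^3\big),&t>1,\end{cases}
\end{equation*}
where $\varphi\in C_c^\infty(\RR)$ vanishes near $0$ and $\varphi(1)=3$. Then $f$ is bounded, continuous and smooth in $\xi$, and $y=0$, $p=1$ solve the state and adjoint equations, with cost $0$. A short needle with $\tau=\frac12$ and $v=1$ makes the state positive at $t=1$. By local uniqueness for $t>1$, the state then stays above the solution $(t-1)^3$. Its cost is at least $\pi/4$, so the quotient in \eqref{eq:mig} diverges.
\end{remark}

\subsection{Duration of the action}

The second formula in \eqref{eq:uopt} shows exactly when the action lowers the cost to first order. It replaces the estimates in \cite[Proposition~2.2 and Corollary~2.3]{BHS}, and it shows that those statements need the condition $P(\tau)\neq0$.

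\begin{corollary}
In the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:descent}
 \mig(\tau,\uopt(\tau))=\frac{\sigma(\tau)\alpha_d-P(\tau)u_1(\tau)}{1+\sigma(\tau)}.
\end{equation}
This is negative if and only if $P(\tau)\ne0$ and $\alpha_d<P(\tau)u_1(\tau)/\sigma(\tau)$. In that case $\mig(t,\uopt(\tau))<0$ for all $t$ near $\tau$, and $J_1(u_{\lambda,\tau,\uopt(\tau)})<J_1(u_1)$ for all small $\lambda>0$.
\end{corollary}

\begin{proof}
Insert \eqref{eq:uopt} into \eqref{eq:migrep}, and note that $\sigma(\tau)=0$ exactly when $P(\tau)=0$. The last two claims follow from the continuity of $t\mapsto P(t)(\uopt(\tau)-u_1(t))$ and from \eqref{eq:mig}.
\end{proof}

\section{The closed loop for linear quadratic problems}\label{sec:lq}

We now let the horizon move continuously, and apply at each instant the action computed for the start of the current horizon. The description of the resulting system by a linear feedback near the origin is due to \cite{AM} in finite dimensions and to \cite{BHS} in Hilbert spaces.

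\subsection{The feedback for quadratic costs}

Let $f\equiv B\in\mathfrak L(U,H)$, $u_1=0$, $l_1(\xi)=\frac12\|Q\xi\|^2$ and $m(\xi)=\frac12\la P_T\xi,\xi\ra$, where $Q$ and $P_T$ are bounded operators on $H$ and $P_T=P_T^\star\ge0$. With $R$ as before, Assumption~\ref{ass} holds. Define the bounded operator $\Fb$ by
\begin{equation*}
 \Fb\xi=S(T)^\star P_TS(T)\xi+\int_0^TS(s)^\star Q^\star QS(s)\xi\,ds.
\end{equation*}
The next statement contains \cite[Theorem~3.2]{BHS}.

\begin{theorem}\label{thm:feedback}
In this linear quadratic setting, the SAC action at the current state $\xi$ is
\begin{equation}\label{eq:feedback}
 K(\xi)=\frac{\alpha_dR^{-1}B^\star\Fb\xi}{1+\|R^{-1/2}B^\star\Fb\xi\|^2}
 =\alpha_dR^{-1}B^\star\Fb\xi+O(\|\xi\|^3).
\end{equation}
The map $K$ is smooth and globally Lipschitz. The closed-loop system
\begin{equation}\label{eq:closed}
 \dot y=Ay+BK(y),\qquad y(0)=y_0,
\end{equation}
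has a unique mild solution on $[0,\infty)$, and its linearization at the origin is
\begin{equation}\label{eq:linear}
 \dot y=(A+\alpha_dBR^{-1}B^\star\Fb)y,\qquad y(0)=y_0.
\end{equation}
\end{theorem}

\begin{proof}
The predicted state is $S(s)\xi$, so \eqref{eq:adjoint} reads $p(0)=\Fb\xi$, and \eqref{eq:uopt} at $\tau=0$ gives \eqref{eq:feedback}. Up to composition with bounded linear maps, $K$ is the map $\eta\mapsto\eta/(1+\|\eta\|^2)$ on $U$, which is smooth with bounded derivative. Picard iteration gives the solution of \eqref{eq:closed}, and \eqref{eq:linear} follows from \eqref{eq:feedback}.
\end{proof}

\subsection{The heat equation}

For $\mu\in\RR$ and $L,\beta,\bar q>0$, consider
\begin{equation*}
 y_t=y_{xx}+\mu y+\sqrt\beta\,u\quad\text{on }(0,\infty)\times(0,L),\qquad y(t,0)=y(t,L)=0,
\end{equation*}
with control and observation on the whole interval. Thus $H=U=L^2(0,L)$, $B=\sqrt\beta\,\mathrm{Id}$ and $Q=\bar q\,\mathrm{Id}$, and we take $R=\mathrm{Id}$ and $P_T=0$. Without control the equation is unstable for $\mu>(\pi/L)^2$. According to \cite[Theorem~3.4]{BHS}, system \eqref{eq:linear} is asymptotically stable for sufficiently negative $\alpha_d$, provided that $\mu$ is not a Dirichlet eigenvalue of $-\partial_x^2$. That proof treats stable and unstable modes separately. One inequality handles all modes together and needs no restriction on $\mu$.

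\begin{theorem}\label{thm:heat}
For this heat equation, let $T>0$, $\alpha_d<0$ and $\kappa=|\alpha_d|\beta\bar q^2T^2$. The estimate
\begin{equation*}
 \|y(t)\|_{L^2}\le e^{-t/T}\|y_0\|_{L^2},\qquad t\ge0,
\end{equation*}
holds
\begin{enumerate}
 \item for the linearized system \eqref{eq:linear} and every $y_0$, if $\kappa\ge1$;
 \item for the nonlinear system \eqref{eq:closed}, if $\kappa>1+\beta\|\Fb y_0\|_{L^2}^2$.
\end{enumerate}
In both cases it also holds in the norm of $H_0^1(0,L)$ when $y_0\in H^1_0(0,L)$.
\end{theorem}

\begin{proof}
The orthonormal sine basis $(\phi_n)$ satisfies $A\phi_n=\delta_n\phi_n$ with $\delta_n=\mu-(n\pi/L)^2$. Hence $\Fb\phi_n=\bar q^2h_n\phi_n$, where $h_n=\int_0^Te^{2s\delta_n}\,ds>0$. From $e^x\ge1+x$ we get
\begin{equation}\label{eq:key}
 h_n\ge T+T^2\delta_n.
\end{equation}
The coefficients $y_n=\la y,\phi_n\ra$, $n\ge1$, of a mild solution satisfy
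\begin{equation*}
 \dot y_n=\big(\delta_n-\theta(t)h_n/T^2\big)y_n,
\end{equation*}
with $\theta=\kappa$ in case (1) and $\theta(t)=\kappa/(1+\beta\|\Fb y(t)\|^2)$ in case (2). On any interval $[0,t_1]$ on which $\theta\ge1$, the factor in parentheses is at most $-1/T$ by \eqref{eq:key}, so that
\begin{equation}\label{eq:modes}
 |y_n(t)|\le e^{-t/T}|y_n(0)|\qquad\text{for all }n.
\end{equation}
In case (2), $\theta$ is continuous and $\theta(0)>1$. If $t_1$ were the first time with $\theta(t_1)=1$, then \eqref{eq:modes} would give $\|\Fb y(t_1)\|\le\|\Fb y_0\|$ and hence $\theta(t_1)\ge\theta(0)>1$, a contradiction. So \eqref{eq:modes} holds for all $t\ge0$ in both cases. Square it and sum over $n$, with the weights $1$ for $L^2$ and $1+(n\pi/L)^2$ for $H_0^1$.
\end{proof}

Thus the threshold in \cite[Theorem~3.4]{BHS} can be taken as $\bar\alpha_d=-1/(\beta\bar q^2T^2)$, independently of $\mu$ and $L$. By part (2), any bounded set of initial states in $L^2(0,L)$ is stabilized by one sufficiently negative $\alpha_d$.

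\section{Concluding remarks}\label{sec:conclusion}

Under Assumption~\ref{ass}, the SAC formula follows from Gronwall's inequality, a first-order expansion of the cost, Fubini's theorem and the completion of a square. The generator $A$ does not appear in the proof, which is why no regularity of $y_0$ is required.

The argument does use that the control operator is bounded, so it does not cover boundary control. Theorem~\ref{thm:heat} also relies on $A$, $BB^\star$ and $\Fb$ being diagonal in the same basis, and on continuous application of the feedback. It makes no claim about subdomain control, partial observation or sampling, which are studied numerically in \cite{BHS}.

\end{document}
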